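# A sharp dimension bound for stationary points of vector-valued integrals

Claude

*Autonomous unpublished manuscript*

Consider an integral whose smooth Lagrangian has $m\ge2$ components and depends on $n$ functions of $p$ variables and their first derivatives. Its Euler–Lagrange system is overdetermined, and generically has no smooth solution, even locally. It is shown that for $p\le (m-1)n+1$ there is generically no $C^1$ stationary function either, and that this bound is exact. For every $p\ge (m-1)n+2$ a quartic Lagrangian is constructed such that, on a given bounded domain, every smooth Lagrangian sufficiently $C^5$-close to it has $C^1$ stationary functions. These approximate uniformly every smooth function which is sufficiently small in $C^1$. They can be chosen so that the derivatives in Craven's pointwise Euler–Lagrange equation exist only on a meagre set.

## 1. A lower bound for the number of variables

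Let $J=\mathbb R^p\times\mathbb R^n\times\mathbb R^{n\times p}$, with points $\zeta=(t,u,q)$. A *Lagrangian* is a smooth (that is, $C^\infty$) map $F:J\to\mathbb R^m$. Put $d=mn$, and regard $F_q$ as an element of $\mathcal P=\mathbb R^{d\times p}$ and $F_u$ as an element of $\mathbb R^d$. For a non-empty open $\omega\subset\mathbb R^p$ and $y\in C^1(\omega,\mathbb R^n)$, write $jy(t)=(t,y(t),y'(t))$. Call $y$ *stationary* for $F$ if

$$\operatorname{div}F_q(jy)=F_u(jy)\tag{1}$$

in the sense of distributions. This says that all $m$ components of $\int F(jy)\,dt$ have zero first variation.

Craven [3] extended the multiplier rule and the Euler–Lagrange equation to vector-valued integrals of $C^1$ functions. His Theorem 3 gives (1) pointwise, provided that the derivatives in it exist off a thin set and are integrable. But (1) consists of $mn$ equations for $n$ unknowns, so for $m\ge2$ it is not clear that any stationary function survives a perturbation of $F$.

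Theorems 1 and 2 settle this question. Give $C^\infty(J,\mathbb R^m)$ the topology of locally uniform convergence of all derivatives, and let $m\ge2$. Then the Lagrangians which have a stationary function on some open set form

- a meagre set if $p\le(m-1)n+1$;
- a set with interior points if $p\ge(m-1)n+2$.

Thus one real function of $p\ge3$ variables can stably make $p-1$ integrals stationary at once, but not $p$ integrals.

The prototype of such behaviour is the theorem of Nash [11] and Kuiper [7] on $C^1$ isometric immersions, from which convex integration developed [6]. For a single integral, Müller and Šverák [10] constructed Lipschitz stationary functions which are nowhere $C^1$. Continuous weak solutions were constructed by De Lellis and Székelyhidi [4] for the Euler equations, and by Chen, Vasseur and Yu [2] for certain $2\times2$ conservation laws. Mao and Qu [8] treat a nonlinear Lamé system. The systems in these last four papers have as many equations as unknowns. I know of no earlier version of either half of the alternative above.

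Write $A=(F_q,F_u)$, and identify $\mathcal P$ with $\mathcal P\times\{0\}\subset\mathcal P\times\mathbb R^d$. For pairs $(U,b)$ in the latter space put
$$(U,b)\xi=U\xi\quad(\xi\in\mathbb R^p),\qquad \operatorname{Div}(U,b)=\operatorname{div}U-b .$$
Then (1) reads $\operatorname{Div}A(jy)=0$.

The following facts about semialgebraic sets will be used ([1], Chapters 2 and 9).

- Projections and closures are semialgebraic, and do not have greater dimension.
- The dimension of a set is at most that of its projection plus the greatest dimension of a fibre.
- A semialgebraic surjection has a semialgebraic section.
- The domain of a semialgebraic map is a finite union of smooth submanifolds, on each of which the map is smooth.

Three lemmas precede Theorem 1. The first is standard elliptic regularity, in the overdetermined form needed here.

**LEMMA 1.** *Let $y$ be stationary for $F$. Let $g$ be a smooth vector-valued map, defined near $\zeta_0=jy(t_0)$, with $g(jy)=0$ near $t_0$. Suppose that no non-zero $\eta\in\mathbb R^n$, $\xi\in\mathbb R^p$ satisfy, at $\zeta_0$,*
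$$g_q(\eta\otimes\xi)=0,\qquad \big(A_q(\eta\otimes\xi)\big)\xi=0 .\tag{2}$$
*Then $y$ is smooth near $t_0$.*

Proof. Adjoin to (1) the equations $\partial_i\,g(jy)=0$, $1\le i\le p$. This gives a system $\operatorname{div}\Phi(jy)=\Psi(jy)$. Put $a=\Phi_q(\zeta_0)$. By hypothesis the symbol $\sigma(\xi):\eta\mapsto(a(\eta\otimes\xi))\xi$ is injective for $\xi\ne0$. This remains true when $t_0$ varies in some open set $\omega_0$.

We show by induction on $k\ge0$ that $y\in W^{k+1,r}_{\rm loc}(\omega_0)$ for all $1<r<\infty$. The case $k=0$ is given. Assume it for $k$, and fix $r$ and $t_0\in\omega_0$.

If $w\in W^{1,r}$ and $U\in L^r$ have compact support and $\operatorname{div}(aw')=\operatorname{div}U$, then
$$\widehat{w'}=\big((\sigma^T\sigma)^{-1}\sigma^T\hat U\xi\big)\otimes\xi .$$
A multiplier which is homogeneous of degree zero and smooth off the origin is bounded on $L^r$ [12]. So $\|w'\|_r\le C_r\|U\|_r$.

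Put $R(\zeta)=\Phi(\zeta)-aq$. Choose a cut-off function $\chi$, equal to $1$ near $t_0$, such that $jy(\operatorname{supp}\chi)$ lies in an open ball on which $\|R_q\|\le1/(2C_r)$. Then $v=\chi y$ satisfies
$$\operatorname{div}(av')=-\operatorname{div}\big(\chi R(jy)\big)+b,$$
where $b$ is a smooth function of $jy$ with compact support in $t$. Hence $b\in W^{k,r}$.

Apply a derivative $\partial$ of order $k$ and a difference quotient $\Delta_h$ in a coordinate direction, and put $w=\Delta_h\partial v$. The term $\Delta_h\partial b$ is a first derivative of an average of translates of $\partial b$. Also
$$\Delta_h\partial\big(\chi R(jy)\big)=R_hw'+U_h ,$$
where $\|R_h\|\le 1/(2C_r)$ pointwise and $U_h$ is bounded in $L^r$ as $h\to0$. For $k=0$ this follows from the mean value theorem, since $y\in C^1$. For $k\ge1$ it follows from the chain rule, Hölder's inequality and the inductive hypothesis. Therefore $\|w'\|_r\le\frac12\|w'\|_r+C$, with $C$ independent of $h$. So $y\in W^{k+2,r}$ near $t_0$. ∎

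The next lemma shows that a rough stationary function forces the existence of a formal simple wave. The first step of its proof adapts an idea of Morse [9].

**LEMMA 2.** *Let $y\in C^1(\omega,\mathbb R^n)$ be stationary for $F$, and smooth on no non-empty open set. Then there are a smooth curve $\zeta(s)$ in $J$ and smooth curves of unit vectors $\eta(s),\xi(s)$, defined near $s=0$, such that for every $k$*
$$\dot\zeta=(0,0,\eta\otimes\xi),\qquad \big(A_q(\zeta)(\eta\otimes\xi)\big)\xi=O(|s|^k).\tag{3}$$

Proof. Let $c\ge0$ be the greatest integer for which there are a non-empty open $\omega'\subset\omega$ and a submersion $g$, from a neighbourhood of $jy(\omega')$ into $\mathbb R^c$, with $g(jy)=0$ on $\omega'$. Put $\Sigma=g^{-1}(0)$.

Suppose that a smooth function $\phi$, defined locally on $\Sigma$, vanishes at $jy(t)$ for all $t$ in an open subset of $\omega'$. Then $d\phi$ vanishes at these points, since otherwise an extension of $\phi$ could be adjoined to $g$. Repeating the argument with the derivatives of $\phi$ in a chart of $\Sigma$ shows that $\phi$ vanishes there to infinite order.

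Let $\mathcal C$ be the semialgebraic set of those pairs of linear maps which, put in place of $(g_q,A_q)$, give (2) a solution in unit vectors. It is a finite union of submanifolds, on each of which a solution $(\eta,\xi)$ can be selected smoothly. By Lemma 1, the continuous map $t\mapsto(g_q,A_q)(jy(t))$ sends $\omega'$ into $\mathcal C$. The inverse images of the submanifolds are locally closed and cover $\omega'$, so one of them has an interior point $t_0$.

Extend the corresponding selection locally off its submanifold, and compose it with $(g_q,A_q)$. This gives smooth unit vectors $\eta,\xi$ on a neighbourhood of $\zeta_0=jy(t_0)$ in $J$, which satisfy (2) at $jy(t)$ for all $t$ near $t_0$.

Let $\phi$ be any component of the left sides of (2). Its restriction to $\Sigma$ vanishes to infinite order at $\zeta_0$, so near $\zeta_0$
$$|\phi(\zeta)|\le C|g(\zeta)|+C_k|\zeta-\zeta_0|^k .$$
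Let $\zeta(s)$ be the integral curve of $(0,0,\eta\otimes\xi)$ through $\zeta_0$. Since $\frac{d}{ds}g(\zeta(s))=g_q(\eta\otimes\xi)$, Gronwall's inequality gives $g(\zeta(s))=O(|s|^k)$. Hence $\phi(\zeta(s))=O(|s|^k)$, which proves (3). ∎

Let $\mathcal L_D$ be the space of polynomial Lagrangians of degree at most $D$. Denote by $F^{[\zeta]}\in\mathcal L_D$ the Taylor polynomial of $F$ at $\zeta$, so that $G^{[\zeta]}=G$ for $G\in\mathcal L_D$.

**LEMMA 3.** *Let $m\ge2$ and $c\ge0$. There are an integer $D\ge2$ and a closed semialgebraic set $\mathcal Z\subset J\times\mathcal L_D$, with $\dim\mathcal Z<\dim\mathcal L_D-c$, such that $(\zeta,F^{[\zeta]})\in\mathcal Z$ for some $\zeta$ whenever either*

(i) *$F$ has a stationary function of class $C^D$, or*

(ii) *$p\le(m-1)n+1$ and $F$ has a stationary function of class $C^1$.*

Proof. Put $D=k+1$, with $k$ large.

Let $\mathcal Z_1$ consist of the pairs $(jy(t_0),L)$, where $y$ is a $C^{D}$ germ at $t_0$, $L\in\mathcal L_D$, and the derivatives of $L_u(jy)-\operatorname{div}L_q(jy)$ of order less than $k$ vanish at $t_0$. These conditions involve only $L$, $t_0$ and the $D$-jet of $y$, and they are linear in $L$. They are independent: if $\pi(t)$ is an $m\times n$ matrix of polynomials of degree less than $k$, then $L=\pi(t)u$ gives the expression $\pi(t)$. So
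$$\dim\mathcal Z_1-\dim\mathcal L_D\le p+n\binom{k+1+p}{p}-mn\binom{k-1+p}{p}.$$
Since $m\ge2$, the right side tends to $-\infty$ as $k\to\infty$.

Let $\mathcal Z_2$ consist of the pairs $(\zeta(0),L)$ for which (3) holds, with this $k$ and with $L$ in place of $F$, for some curves $\zeta,\eta,\xi$. Besides $L$, this involves only $\zeta(0)=(t_0,u_0,q_0)$ and the $(k-1)$-jet of $(\eta,\xi)$. That jet has $k(n+p-2)$ parameters.

There are $mnk$ linear conditions on $L$, and they too are independent. To see this, let one component of $L$ be $\pi(q-q_0)$, where $\pi$ is a form of degree $j+1$ and $1\le j\le k$, and let the other components be zero. The corresponding block of the expression in (3) is
$$j\,s^{j-1}\,\nabla\pi\big(\eta(0)\otimes\xi(0)\big)\,\xi(0)+O(|s|^j).$$
Its leading coefficient is an arbitrary vector of $\mathbb R^n$, because the gradient of a form at a non-zero point can be prescribed. Therefore
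$$\dim\mathcal Z_2-\dim\mathcal L_D\le\dim J+k(n+p-2-mn).$$
The right side tends to $-\infty$ if $p\le(m-1)n+1$.

Take for $\mathcal Z$ the closure of $\mathcal Z_1\cup\mathcal Z_2$ if $p\le(m-1)n+1$, and the closure of $\mathcal Z_1$ otherwise. Both sets of conditions involve only the $D$-jet of the Lagrangian at one point. This gives the assertion in case (i), and with Lemma 2 it gives it in case (ii). ∎

**THEOREM 1.** *Let $m\ge2$ and $l\ge0$. There is an integer $D=D(m,n,p,l)$ with the following property. Let $F:J\to\mathbb R^m$ and $H:J\to\mathbb R^l$ be smooth. Then for almost every $G\in\mathcal L_D$, and simultaneously for all linear maps $M:\mathbb R^l\to\mathbb R^m$, the Lagrangian $F+G-M\circ H$ has*

(i) *no $C^D$ stationary function on any non-empty open set;*

(ii) *no $C^1$ stationary function on any non-empty open set, if $p\le(m-1)n+1$.*

*Moreover, if $p\le(m-1)n+1$, the Lagrangians which have a $C^1$ stationary function form a meagre subset of $C^\infty(J,\mathbb R^m)$.*

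Proof. The argument is that of Thom's transversality theorem. Apply Lemma 3 with $c=ml$. An exceptional $G$ satisfies $(\zeta,\,G+(F-M\circ H)^{[\zeta]})\in\mathcal Z$ for some $\zeta$ and $M$. So it lies in the image of $\mathcal Z\times\mathbb R^{m\times l}$ under the smooth map
$$(\zeta,L,M)\mapsto L-(F-M\circ H)^{[\zeta]}.$$
The domain is a finite union of manifolds of dimension less than $\dim\mathcal L_D$, so the image has measure zero.

For each closed ball in $J$, the set of $F$ such that $(\zeta,F^{[\zeta]})\in\mathcal Z$ for some $\zeta$ in the ball is closed. It has empty interior by the argument just given. Countably many balls cover $J$, and the last assertion follows. ∎

## 2. An example attaining the bound

Throughout this section $m\ge2$ and $p\ge(m-1)n+2$. Put $N=n+p-1$. Then $d<N$ and $p\le N\le2p-3$. For $k=1,\dots,N$ put
$$\eta_k=(1,k,\dots,k^{n-1}),\qquad \xi_k=(1,k,\dots,k^{p-1}),\qquad X_k^0=\eta_k\otimes\xi_k .$$
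By Vandermonde's determinant, the $X^0_k$ are linearly independent, and so are any $p$ of the $\xi_k$. Let $\mathcal R$ be the manifold of matrices $X=\eta\otimes\xi$ for which $\eta\neq0$ and $\xi$ has first coordinate $1$. Write $\xi=\xi(X)$.

**LEMMA 4.** *There is a quadratic form $F^{(2)}:\mathbb R^{n\times p}\to\mathbb R^m$ such that, with $a^0=F^{(2)}_{qq}$, the map $X\mapsto(a^0X)\xi(X)$ of $\mathcal R$ into $\mathbb R^d$ vanishes and is a submersion at each $X^0_k$.*

Proof. Let $\sigma(\xi)=\sum\xi^i\xi^jC^{ij}$, where the $\xi^i$ are the coordinates of $\xi$ and each $C^{ij}=C^{ji}$ is an $m$-tuple of symmetric $n\times n$ matrices. Let $q^i$ denote the columns of $q$. The form $\frac12\sum q^i\cdot C^{ij}q^j$ then has $(a^0(\eta\otimes\xi))\xi=\sigma(\xi)\eta$.

Consider the vector space of those $\sigma$ with $\sigma(\xi_j)\eta_j=0$ for all $j$. By homogeneity in $\xi$, it is enough to find a member for which $(\eta,\xi)\mapsto\sigma(\xi)\eta$ is a submersion at each $(\eta_k,\xi_k)$. For each $k$ this requirement is the non-vanishing of a polynomial in $\sigma$. So it suffices to satisfy it for one $k$ at a time.

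Fix $k$. Divide the other indices into a set $\mathcal I$ of $p-1$ elements and a set $\mathcal I'$ of at most $p-3$. Let $\ell_j$, $j\in\mathcal I\cup\{k\}$, be the basis dual to the corresponding $\xi_j$. For each such $j$ choose a linear form $\ell_j'$ which equals $1$ at $\xi_k$, vanishes at $\xi_i$ for $i\in\mathcal I'$, and also vanishes at $\xi_j$ if $j\ne k$. Put
$$\sigma=\ell_k\ell'_k\,U_k+\sum_{j\in\mathcal I}\ell_j\ell_j'\,U_j .$$
Here $U_k=(\Pi,0,\dots,0)$, where $\Pi$ is the orthogonal projection onto $\eta_k^\perp$, and the other $U_j$ are $m$-tuples of symmetric matrices.

This $\sigma$ lies in the vector space considered. The differential of $\sigma(\xi)\eta$ at $(\eta_k,\xi_k)$ is
$$(\dot\eta,\dot\xi)\mapsto U_k\dot\eta+\sum_{j\in\mathcal I}\ell_j(\dot\xi)\,U_j\eta_k .$$
The map $U_k$ has rank $n-1$, and the $p-1$ vectors $U_j\eta_k\in\mathbb R^d$ can be prescribed freely. Since $(n-1)+(p-1)\ge d$, the differential can be made surjective. ∎

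Choose a $d$-dimensional submanifold of $\mathcal R$ through $X_k^0$ on which the map of Lemma 4 is a local diffeomorphism. The implicit function theorem gives a smooth map $\Xi_k(a,S)$ into this submanifold such that
$$\Xi_k(a^0,0)=X^0_k,\qquad (aX+S)\,\xi(X)=0\quad\text{for }X=\Xi_k(a,S).$$
It is defined for linear maps $a:\mathbb R^{n\times p}\to\mathcal P\times\mathbb R^d$ near $a^0$ and for small $S\in\mathcal P\times\mathbb R^d$. Differentiation shows that
$$D\Xi_k(a^0,0)(\dot a,0)=0\quad\text{if}\quad(\dot aX_k^0)\xi_k=0.\tag{4}$$

Let $\partial_X$ denote differentiation with respect to $q$ in the direction $X$. For a Lagrangian with $A_q(\zeta)$ near $a^0$, for $r\in\mathbb R^N$, and for small $\beta\in\mathbb R^N$, define in turn
$$\begin{aligned}
Q_k(\zeta)&=\tfrac12A_{qq}(\zeta)(X,X),\quad\text{where }X=\Xi_k(A_q(\zeta),0),\\
Q(\zeta)r&=\textstyle\sum_jr_jQ_j(\zeta),\\
X_k(\zeta,\beta)&=\Xi_k\big(A_q(\zeta),Q(\zeta)\beta\big),\\
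W_k(\zeta,\beta)&=\tfrac12A_{qq}(\zeta)(X,X)+(\partial_XQ)(\zeta)\beta,\quad\text{where }X=X_k(\zeta,\beta).
\end{aligned}$$
Thus $W_k(\zeta,0)=Q_k(\zeta)$.

REMARK. To leading order, a small oscillation of $y'$ in the direction $X_k(\zeta,0)$ changes the mean of $A$ by a positive multiple of $Q_k$. Such quadratic terms cannot cancel a general error. For example, let $n=1$ and $m=p-1$. The vectors $A_{qq}(X,X)$, for all $X=\eta\otimes\xi$ with $(A_qX)\xi=0$, then span at most $\frac12p(p+1)-m$ dimensions, which is less than $\dim\mathcal P$. The parameter $\beta$ supplies the missing directions at third order.

**LEMMA 5.** *There is a polynomial Lagrangian $F^0(q)$ of degree four, with quadratic part $F^{(2)}$, which has the following properties. Let $Q^0$ and $T_k$ be the values of $Q$ and $\partial W_k/\partial\beta$ for $F^0$ at $q=0$, $\beta=0$. Then*

(a) *$Q^0_k\xi_k=0$ for each $k$;*

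(b) *$r\mapsto(Q^0r)\xi_k$ maps $\mathbb R^N$ onto $\mathbb R^d$ for each $k$;*

(c) *the ranges of $T_1,\dots,T_N$ span $\mathcal P$.*

Proof. Extend $X^0_1,\dots,X^0_N$ to a basis of $\mathbb R^{n\times p}$, with coordinate functions $x_1,\dots,x_N$, $w_1,\dots,w_{np-N}$. An element $U\in\mathcal P$ is also a linear map $q\mapsto\langle U,q\rangle\in\mathbb R^m$, in the same way as $F_q$ is. Put
$$U_j=(1,j,\dots,j^{d-1})\otimes(-j,1,0,\dots,0),\qquad F^{(3)}(q)=\sum_{j=1}^N x_j^2\,\langle U_j,q\rangle .$$
Then $U_j\xi_k=(k-j)(1,j,\dots,j^{d-1})$. In particular $\langle U_k,X^0_k\rangle=0$, so $F^{(3)}_q(X^0_k)=U_k$. If $F^0$ has cubic part $F^{(3)}$, it follows that $Q^0_k=U_k$. This gives (a), and also (b), since $N-1\ge d$.

There are $(N-m)N$ monomials $x_j^2x_k$ with $j>m$. This number is at least $m(np-N)$, because $N^2\ge dp$. Choose distinct such monomials $\pi_{i\nu}$, for $1\le i\le m$ and $1\le\nu\le np-N$. Let $F^{(4)}$ have components
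$$F^{(4)}_i=x_i^2(x_1^2+\dots+x_N^2)+\sum_\nu w_\nu\pi_{i\nu}.$$

The constants $C_{jk}=\partial_{x_j}^2\partial_{x_k}F^{(4)}_q$ span $\mathcal P$. Indeed, a linear functional on $\mathcal P$ is given by matrices $Y_1,\dots,Y_m\in\mathbb R^{n\times p}$. If it annihilates every $C_{jk}$, the cubic form $\sum_i\partial_{Y_i}F^{(4)}_i$ contains no monomial $x_j^2x_k$. At $w=0$ this form equals
$$\sum_{i=1}^m\Big(2x_i(Y_i)\,x_i\sum_kx_k^2+2x_i^2\sum_kx_k(Y_i)\,x_k+\sum_\nu w_\nu(Y_i)\,\pi_{i\nu}\Big).$$
For $i\le m$ the coefficient of $x_i^3$ is $4x_i(Y_i)$, so $x_i(Y_i)=0$. The remaining monomials are distinct, so every $Y_i=0$.

Put $F^0=F^{(2)}+F^{(3)}+\Lambda F^{(4)}$. By the chain rule, $T_ke_j=\frac12\Lambda C_{jk}+C'_{jk}$, where $C'_{jk}\in\mathcal P$ depends only on $F^{(2)}$, $F^{(3)}$ and the maps $\Xi$. So (c) holds for large $\Lambda$. ∎

Fix a non-empty bounded open set $\Omega\subset\mathbb R^p$. Let $\|\cdot\|$ be the $C^5$ norm on
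$$K=\{(t,u,q):t\in\bar\Omega,\ |u|\le1,\ |q|\le1\}.$$
From now on, constants in the symbol $O$ depend only on $F^0$, the $\Xi_k$ and $\Omega$, and $\varepsilon>0$ is small in terms of these data. Let $\|F-F^0\|\le\varepsilon^4$.

Suppose that $\zeta\in K$, $|q|\le2\varepsilon^4$ and $|\beta|\le\varepsilon^4$. Then the $q$-derivatives of $A$ up to order four, and of $Q$ up to order two, are $O(1)$. Those of $A$ up to order three differ by $O(\varepsilon^4)$ from their values for $F^0$ at $q=0$. Hence
$$\begin{aligned}
&X_k(\zeta,\beta)=X_k^0+O(\varepsilon^4),&&Q(\zeta)=Q^0+O(\varepsilon^4),\\
&W_k(\zeta,\beta)=Q_k(\zeta)+T_k\beta+O(\varepsilon^4|\beta|),\qquad&&\partial_{X^0_k}X_k(\zeta,\beta)=O(\varepsilon^4).
\end{aligned}\tag{5}$$
The last estimate holds because, by (4) and (a), this derivative vanishes for $F^0$ at $q=0$, $\beta=0$.

DEFINITION 1. A *state* is a triple $(y,r,E)$ of smooth maps of $\Omega$ into $\mathbb R^n$, $\mathbb R^N$ and $\mathcal P\times\mathbb R^d$, with $|y|<1$ and $|y'|\le2\varepsilon^4$, whose *flux*
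$$P=A(jy)+Q(jy)r+E$$
satisfies $\operatorname{Div}P=0$.

The aim is to drive $r$ and $E$ to zero. The division into stages follows Nash [11], and the use of an error in divergence form, with locally frozen phases, follows [4]. A small self-interaction of each wave is absorbed into the positive coefficients $r$, as in [2]. Here $E$ must in addition be kept of order $|r|^{3/2}$, so that it can be cancelled by the $T_k$.

**LEMMA 6.** *Let $0<\delta\le\varepsilon^5$ and $1\le k\le N$. Let $(y,r,E)$ be a state with $|y'|\le\varepsilon^4$ and all $|r_j|\le2\delta^2$. Let $\beta:\Omega\to\mathbb R^N$ be smooth, with $|\beta|\le\varepsilon\delta$, and let $\alpha\in C_c^\infty(\Omega)$, with $|\alpha|\le2\delta$. Let $X\in\mathcal R$ be a constant matrix such that*
$$|X-X_k(jy,\beta)|\le\varepsilon^3\delta\quad\text{on }\operatorname{supp}\alpha .$$
*Then there is a state $(\tilde y,\tilde r,\tilde E)$, equal to the given one off $\operatorname{supp}\alpha$, such that*
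$$\begin{aligned}
&\tilde y'=y'+O(\delta),&&\tilde r=r-\alpha^2e_k+O(\varepsilon\delta^2),\\
&\tilde E=E-\alpha^2T_k\beta+O(\varepsilon^3\delta^3),\qquad&&X_k(j\tilde y,\beta)=X_k(jy,\beta)+O(\varepsilon^4\delta).
\end{aligned}\tag{6}$$
*Moreover $\sup|\tilde y-y|$, and the integrals of $\tilde P-P$ against finitely many given continuous functions, can be made arbitrarily small.*

Proof. Assume $\alpha\not\equiv0$, so that $X=X^0_k+O(\varepsilon^4)$. Write $X=\eta\otimes\xi$ with $\xi=\xi(X)$. Estimates are needed only on $\operatorname{supp}\alpha$. Functions on $J$ are evaluated at $\zeta=jy(t)$ unless another argument is shown, and $\zeta+sX$ means that $sX$ is added to $q$.

With a $2\pi$-periodic variable $\theta$, put
$$s=\sqrt2\,\alpha\cos\theta,\qquad \rho=r-\alpha^2e_k+s\beta,\qquad\Theta=A(\zeta+sX)+Q(\zeta+sX)\rho .$$
Since $\rho=O(\delta^2)$, Taylor's formula gives
$$\begin{aligned}
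\Theta={}&A+Q(r-\alpha^2e_k)+s\,(A_qX+Q\beta)+s^2\big(\tfrac12A_{qq}(X,X)+(\partial_XQ)\beta\big)\\
&+s\,(\partial_XQ)(r-\alpha^2e_k)+\tfrac16s^3A_{qqq}(X,X,X)+O(\delta^4).
\end{aligned}$$
The coefficient of $s^2$ is $W_k(\zeta,\beta)+O(\varepsilon^3\delta)$, which by (5) equals $Q_k+T_k\beta+O(\varepsilon^3\delta)$. The means of $s,s^2,s^3$ over $\theta$ are $0,\alpha^2,0$. So the mean of $\Theta$ is
$$\bar\Theta=A+Qr+\alpha^2T_k\beta+O(\varepsilon^3\delta^3).\tag{7}$$

Next, $(A_qX+Q\beta)\xi(X)=O(\varepsilon^3\delta)$, since this expression vanishes when $X$ is replaced by $X_k(\zeta,\beta)$. Also $Q_k\xi=O(\varepsilon^4)$, by (a) and (5). Hence
$$(\Theta-\bar\Theta)\xi=O(\varepsilon^3\delta^2).$$
By (b) and (5), the map $\gamma\mapsto(Q\gamma)\xi$ is surjective, with a uniformly bounded right inverse. Let $\gamma(t,\theta)$ be the solution of least norm of $(Q\gamma)\xi=(\Theta-\bar\Theta)\xi$. It is smooth, has mean zero, and is $O(\varepsilon^3\delta^2)$. Put
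$$Z=\Theta-\bar\Theta-Q\gamma .$$
Then $Z$ has mean zero and $Z\xi=0$. Both $Z$ and $\gamma$ vanish off $\operatorname{supp}\alpha$. Since $Q(\zeta+sX)-Q=O(\delta)$, (7) gives
$$A(\zeta+sX)+Q(\zeta+sX)(\rho-\gamma)=A+Qr+\alpha^2T_k\beta+Z+O(\varepsilon^3\delta^3).\tag{8}$$

Write $Z=(Z_1,z)\in\mathcal P\times\mathbb R^d$, and let $w$ be the primitive in $\theta$, with mean zero, of $z-\operatorname{div}_tZ_1$. Now substitute $\theta=\lambda\,\xi\cdot t$, and put
$$U=Z_1+\frac{w\otimes\xi}{\lambda|\xi|^2},\qquad \tilde P=P+(U,\operatorname{div}U),$$
$$\tilde y=y+\sqrt2\,\lambda^{-1}\alpha\sin\theta\;\eta,\qquad\tilde r=\rho-\gamma,\qquad\tilde E=\tilde P-A(j\tilde y)-Q(j\tilde y)\tilde r .$$
Clearly $\operatorname{Div}\tilde P=0$. Because $Z_1\xi=0$, we have $(U,\operatorname{div}U)=Z+o(1)$ uniformly as $\lambda\to\infty$. Also $j\tilde y=\zeta+sX+o(1)$ uniformly.

For large $\lambda$ we therefore have a state, and the first two estimates in (6) are immediate. The third follows from (8). The fourth follows from the last part of (5), since $X=X_k^0+O(\varepsilon^4)$. Finally, $\tilde y\to y$ uniformly, and $\tilde P-P\to0$ weakly because $Z$ has mean zero. ∎

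**THEOREM 2.** *Let $m\ge2$ and $p\ge(m-1)n+2$, and let $F^0$ be the quartic Lagrangian of Lemma 5. For each non-empty bounded open $\Omega\subset\mathbb R^p$ there is $\varepsilon_0>0$ with the following property. Let $F$ be a smooth Lagrangian with $\|F-F^0\|_{C^5(K)}\le\varepsilon_0$. Let $y_0:\Omega\to\mathbb R^n$ be smooth, with $|y_0|\le\frac12$ and $|y_0'|\le\varepsilon_0$. Let $\kappa$ be a positive continuous function on $\Omega$. Then $F$ has a stationary function $y\in C^1(\Omega,\mathbb R^n)$ with $|y-y_0|\le\kappa$ and $|y'|\le1$.*

REMARKS. The Lagrangian $F$ may depend on all of $t,u,q$. So the theorem gives an open set of Lagrangians, and the range of $p$ in Theorem 1 (ii) cannot be enlarged for any $m\ge2$ and $n\ge1$.

By Theorem 1 (i), for almost every small $G\in\mathcal L_D$, none of the stationary functions of $F^0+G$ is of class $C^D$ on any open set.

If $\kappa$ tends to zero at $\partial\Omega$, then $y$ has the boundary values of $y_0$. Continuity of $y'$ up to $\partial\Omega$ is not asserted.

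Proof. Fix $\varepsilon$ small, and put $\varepsilon_0=\varepsilon^{18}$ and $\delta_\tau=2^{-\tau}\varepsilon^5$. Assume, as we may, that $\kappa\le\frac14$. For $\tau=0,1,2,\dots$ we construct states which satisfy, with $\delta=\delta_\tau$,
$$|r_j-\delta^2|\le\tfrac12\delta^2\quad(1\le j\le N),\qquad|E|\le\varepsilon^2\delta^3.\tag{9}$$

For $\tau=0$ take $y=y_0$ and $r_j=\delta_0^2$, and define $E$ so that the flux is the constant $Q^0r\in\mathcal P$. Then $E=O(\varepsilon^{18})$, while $\varepsilon^2\delta_0^3=\varepsilon^{17}$. So (9) holds.

Suppose that (9) holds for some $\tau$, and write $E=(E_1,b)$. Extend $b$ by zero outside $\Omega$, and let $V$ be the gradient of its Newtonian potential. Then $V$ is smooth in $\Omega$, and
$$\operatorname{div}V=b,\qquad \sup_\Omega|V|=O(\sup|b|),\qquad\|V'\|_{L^2}\le\|b\|_{L^2}.\tag{10}$$
Replace $E$ by $(E_1-V,0)$. This leaves $\operatorname{Div}E$ unchanged, and now $E$ has values in $\mathcal P$ and is $O(\varepsilon^2\delta^3)$.

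Put $\mu_k=r_k-\frac14\delta^2$, so that $\frac14\delta^2\le\mu_k\le\frac54\delta^2$. By (c) there are smooth maps $\beta_k:\Omega\to\mathbb R^N$ with
$$E=\sum_k\mu_kT_k\beta_k,\qquad\beta_k=O(\varepsilon^2\delta).$$
In particular $|\beta_k|\le\varepsilon\delta$. Keep $\mu_k$ and $\beta_k$ fixed during this stage.

For $k=1,\dots,N$ in turn, proceed as follows. Since $\Omega$ has covering dimension $p$, every open cover has a locally finite open refinement of multiplicity at most $p+1$ [5]. Hence there are $\chi_1,\chi_2,\ldots\in C_c^\infty(\Omega)$ such that

- $\sum\chi_\nu^2=1$;
- the supports form a locally finite family of multiplicity at most $p+1$;
- on $\operatorname{supp}\chi_\nu$, the current function $X_k(jy,\beta_k)$ is within $\varepsilon^4\delta$ of a constant $X^\nu\in\mathcal R$.

Apply Lemma 6 for $\nu=1,2,\dots$ successively, with $\alpha=\chi_\nu\sqrt{\mu_k}$, $\beta=\beta_k$ and $X=X^\nu$. Arrange that each application changes $y$ by at most $2^{-\tau-k-\nu-1}\kappa$. By local finiteness the outcome is a state.

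The hypotheses of Lemma 6 persist throughout. Each point is affected at most $p+1$ times for each $k$, so (6) gives
$$|X^\nu-X_k(jy,\beta_k)|=O(\varepsilon^4\delta)\le\varepsilon^3\delta\quad\text{on }\operatorname{supp}\chi_\nu,$$
$$|r_j|\le\tfrac32\delta^2+O(\varepsilon\delta^2)\le2\delta^2,\qquad|y'|\le\varepsilon_0+O(\delta_0+\dots+\delta_\tau)\le\varepsilon^4 .$$
Also $|y-y_0|\le\kappa$, so $|y|\le\frac34$.

At the end of the stage, (6) gives
$$r_j=\tfrac14\delta^2+O(\varepsilon\delta^2),\qquad E=O(\varepsilon^3\delta^3).$$
So (9) holds with $\delta/2$ in place of $\delta$.

Stage $\tau$ changes $y'$ by $O(\delta_\tau)$. The functions $y$ and their first derivatives therefore converge uniformly, while $r$ and $E$ tend uniformly to zero. For the limit $y$, the fluxes converge uniformly to $A(jy)$. Hence $\operatorname{Div}A(jy)=0$. ∎

## 3. An application to constrained problems

Let $I\subset\mathbb R^p$ be the closure of a bounded domain with smooth boundary. Let $m\ge2$, let $H:J\to\mathbb R^l$ be smooth, and put
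$$f(y)=\int_IF(jy)\,dt,\qquad h(y)=\int_IH(jy)\,dt$$
for $C^1$ functions $y$ with given boundary values. Suppose that $h(y)=0$ and that $h'(y)$ is surjective. By [3, Theorem 1], $f$ is stationary at $y$ subject to $h=0$ exactly when $f'(y)=M\circ h'(y)$ for some linear $M$. In that case $y$ is stationary for $F-M\circ H$ in the interior of $I$.

Let $p\le(m-1)n+1$, which includes all single and double integrals. Theorem 1 shows that, after almost every perturbation of $F$ by a member of $\mathcal L_D$, no such point exists, whatever the domain and the boundary values.

For larger $p$, take $\Omega\supset I$ and $F$ near $F^0$. Theorem 2 applies to $F-M\circ H$ for every sufficiently small $M$. It gives $y\in C^1(I,\mathbb R^n)$ with $f'(y)=M\circ h'(y)$, since variations vanishing on $\partial I$ are limits in $W^{1,1}$ of test functions. This $y$ is a constrained stationary point for its own boundary values and its own value of $h$.

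The pointwise equation of [3, Theorem 3] presupposes that the partial derivatives occurring in (1) exist off a thin set. A thin set is a countable union of compact sets of measure zero, so it is meagre. The last theorem shows that this hypothesis excludes stationary functions of every Lagrangian in an open set.

**THEOREM 3.** *Under the hypotheses of Theorem 2, $y$ can be chosen so that, for each $i=1,\dots,p$, the partial derivative $\dfrac{\partial}{\partial t_i}F_{q^i}(jy)$ exists only on a meagre subset of $\Omega$.*

Proof. Consider the pairs $(B,i)$, where $B$ is a rational ball with closure in $\Omega$ and $1\le i\le p$. Assign one pair to each stage $\tau$ of the preceding proof, so that every pair occurs infinitely often. Write $P^i$ for column $i$ of the $\mathcal P$-component of the flux.

At the beginning of stage $\tau$, with pair $(B,i)$, choose $j\ne i$ and $\psi\in C_c^\infty(B,\mathbb R^d)$. Add to $E$ the divergence-free field
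$$\partial_j\psi\otimes e_i-\partial_i\psi\otimes e_j .$$
We can make $\psi'$ as small as we please while $\|\partial_i\partial_j\psi\|_{L^2}$ is as large as we please. So we may keep $|E|\le2\varepsilon^2\delta^3$, which suffices for the rest of the stage, and obtain $\|\partial_iP^i\|_{L^2(B)}>\tau$. Choose $\phi_\tau\in C^\infty_c(B,\mathbb R^d)$ with
$$\|\phi_\tau\|_{L^2}=1,\qquad\int P^i\cdot\partial_i\phi_\tau\,dt>\tau .$$

At any later step only finitely many of the functions $\phi_\tau$ have been chosen. So the later additions of this kind, and the later applications of Lemma 6, can be made to change each of these integrals by at most $1$ in total. By (10), the corrections $V$ change each of them by $O(1)$ in total. In the limit,
$$\int F_{q^i}(jy)\cdot\partial_i\phi_\tau\,dt\ge\tau-O(1).$$
Hence there is no ball on which the continuous function $\Phi=F_{q^i}(jy)$ satisfies a uniform Lipschitz condition in $t_i$.

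Every point at which $\partial\Phi/\partial t_i$ exists lies, for some positive integer $\nu$, in the closed set
$$\{t\in\Omega:\operatorname{dist}(t,\partial\Omega)\ge2/\nu,\ \ |\Phi(t+se_i)-\Phi(t)|\le\nu|s|\text{ for }|s|\le1/\nu\}.$$
By what has just been shown, each of these sets has empty interior. ∎
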